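\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\def\ve{\mathbf{e}}\def\vg{\mathbf{g}}\def\vu{\mathbf{u}}\def\vv{\mathbf{v}}
\def\vw{\mathbf{w}}\def\vx{\mathbf{x}}\def\vy{\mathbf{y}}\def\vz{\mathbf{z}}
\def\vphi{\boldsymbol{\phi}}\def\gX{\mathcal{X}}\def\gG{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gc}{\Gamma_{\mathrm c}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf How Many Coordinates Does a Geometric Median Need?\\ Sharp Limits of Block Coordinate Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
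Block coordinate geometric median descent lowers the cost of robust aggregation by working on only $k$ of the $d$ coordinates of each gradient. We determine the price of this restriction when the goal is the geometric median (\textsc{Gm}) itself, allowing adaptive blocks and unlimited memory. With $\beta=k/d$, the number of samples needed for an $\epsilon$-accurate \textsc{Gm} is $1/\epsilon$ raised to the power $\max\{2,\,1/\beta-1/2\}$, up to lower-order terms in the exponent. The classical rate $\epsilon^{-2}$ thus survives exactly down to $k=2d/5$. For additive accuracy under gross corruption, the exponent is $\max\{2,\,2/\beta-2\}$. Our lower and upper bounds match whenever $k\gg\sqrt{d\log(1/\epsilon)}$, and below this order no number of samples suffices.
\end{abstract}

\section{Introduction}
Consider the aggregation step of a robust stochastic gradient method. Gradients $\vg\in\R^d$, some of them corrupt, are drawn from a distribution $P$, and we want their geometric median:
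\begin{equation}\label{eq:gm}
\min_{\vx\in\R^d}\Big[f(\vx):=\E_{\vg\sim P}\|\vx-\vg\|\Big].
\end{equation}
If gradients are read in full, then $\Theta(\epsilon^{-2})$ of them are necessary and sufficient to solve \eqref{eq:gm} within a factor $1+\epsilon$, and time $O(d\epsilon^{-2})$ is enough \cite{CLM,CD,PPP}.

\paragraph{Block Coordinate Aggregation.}
Acharya et al.\ \cite{BGMD} proposed \textsc{BGmD}, which computes the \textsc{Gm} on $k$ coordinates of each fresh batch and keeps the average of the other coordinates in a memory vector. This replaces the term $d\epsilon^{-2}$ in the cost by $k\epsilon^{-2}$. Their experiments use $k=d/10$.

The median of a block is in general different from the corresponding block of the median. One may hope that a better selection rule or a richer memory would remove this difference, so that the true \textsc{Gm} could be obtained from $k$ entries of about $\epsilon^{-2}$ gradients. For the mean, the analogous restriction costs at most a factor $\lceil d/k\rceil$ in samples. We show that for the \textsc{Gm}, the ratio $d/k$ appears in the \emph{exponent}.

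\paragraph{Overview of Our Approach.}
A few large entries outside the block can switch off the pull of a gradient on the median. Our hard instances hide a random number of such \emph{spikes} in each gradient. Two laws for this number lead to different medians and look almost the same through a block.

The matching method writes the Euclidean norm as an expected maximum, and extrapolates that maximum from the order statistics inside a block. Using the result directly in SGD is optimal under gross corruption. For relative accuracy we need more. We use a single additional coordinate to cancel most of the bias and variance along the one direction in which $f$ can be flat.

\paragraph{Contributions.}
Write $\beta=k/d$ and
\[
\Gamma(\beta)=\max\Big\{2,\ \frac1\beta-\frac12\Big\},\qquad
\Gc(\beta)=\max\Big\{2,\ \frac2\beta-2\Big\}.
\]
\begin{itemize}
\item Every method that reads $k$ coordinates per sample needs about $\epsilon^{-\Gamma(\beta)}$ samples for relative accuracy $\epsilon$. It needs about $\epsilon^{-\Gc(\beta)}$ for additive accuracy under gross corruption (Theorem~\ref{thm:lower}).
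\item For $k<d$, accuracy below $c\,e^{-8k^2/d}$ is unattainable, even given the exact law of every block (Theorem~\ref{thm:never}).
\item Both exponents are attained once $k\gg\sqrt{d\log(1/\epsilon)}$ (Theorem~\ref{thm:upper}). Hence the exponents are sharp, and so is the order of the smallest usable block.
\end{itemize}

\begin{table}[t]
\centering
\caption{Number of samples needed for the \textsc{Gm}, for small $\epsilon$ and $d\ge\log^3(1/\epsilon)$. Finite entries are tight up to powers of $\log(1/\epsilon)$. The first row is classical and the others are proved here.}
\vspace{1mm}
\begin{tabular}{@{}lcc@{}}
\toprule
Block size & Relative accuracy & Gross corruption\\ \midrule
$k=d$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
$k=d/2$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
$k=2d/5$ & $\epsilon^{-2}$ & $\epsilon^{-3}$\\
$k=d/4$ & $\epsilon^{-7/2}$ & $\epsilon^{-6}$\\
$k=d/10$ (as in \cite{BGMD}) & $\epsilon^{-19/2}$ & $\epsilon^{-18}$\\
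$k\le\sqrt d$ & $\infty$ & $\infty$\\ \bottomrule
\end{tabular}
\label{tab:rates}
\end{table}

\section{Related Work}
\paragraph{Computing the Geometric Median.}
Cohen et al.\ \cite{CLM} gave the $O(d\epsilon^{-2})$ algorithm. Matching sample lower bounds and further sampling results appear in \cite{CD,PPP,WY,CKP}, all for samples read in full. The interior point method of \cite{CLM} exploits the fact that $f$ has at most one badly conditioned direction. We borrow its plan of moving along that direction and then optimizing locally. At the other extreme, the coordinate-wise median approximates \eqref{eq:gm} within a factor $1.55$ in every dimension \cite{GJ}.

\paragraph{Connection to Missing Data.}
Reading $k$ chosen attributes per example is the model of \cite{BD}. Limits on the attainable precision in this model are known for regression and classification \cite{BHK}. Robust estimation of the \emph{mean} from incomplete rows is studied in \cite{HR,MVB}. The recent work \cite{GMM} analyzes stochastic approximation for the \textsc{Gm} with missing coordinates, and points out that missingness can affect identifiability. For the \textsc{Gm} of an arbitrary distribution seen through blocks, we know of no earlier dimension-free sample bound and no lower bound with an exponent above $2$.

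\paragraph{Connection to Population Recovery.}
The work closest in technique concerns lossy population recovery \cite{MS,DOS,PSW}. There one estimates the probability of a binary string from samples whose bits survive with probability $\beta$, and the sharp exponent is $\Gc(\beta)$ \cite{PSW}. We take two tools from this literature: linear programming duality combined with the three-lines theorem, and the test function $\exp(-A\frac{1+z}{1-z})$. The scale $\sqrt{d\log(1/\epsilon)}$ is familiar from approximate inclusion--exclusion and from the approximate degree of OR \cite{LN,KLS,BCWZ}. We also use max-stability (see \cite{And}) and $\ell_2$ sampling of a coordinate (see \cite{CHW}).

\begin{remark}
Our lower bound under gross corruption is essentially an embedding of the population recovery instance. The new ingredients are the dimension-free estimator for real vectors (Lemma~\ref{lem:est}) and both sides of the smaller exponent $\Gamma$, which comes from the geometry of \eqref{eq:gm}.
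\end{remark}

\section{Preliminaries}
All distributions have a finite first moment. We write $\vx_*$ for a minimizer of $f$, and set $f_*=f(\vx_*)$ and $\Delta(\vx)=f(\vx)-f_*$. The function $f$ is convex and $1$-Lipschitz. The vector $\vy_S$ agrees with $\vy$ on $S$ and is zero elsewhere. Let $\vu(\vy)=\vy/\|\vy\|$ with $\vu(\mathbf 0)=\mathbf 0$, and let $\sgn 0=1$. Projection onto $\gX$ is $\Pi_\gX$. Throughout, $L=\log(1/\epsilon)$, and $c,C>0$ are absolute constants that may change from line to line.

\begin{definition}[\textbf{Block Method}]\label{def:block}
A $k$-block method repeatedly chooses a set $S\subseteq[d]$ with $|S|\le k$ and observes $\vg_S$ for a fresh sample $\vg\sim P$. Its choices and its output $\hat\vx\in\R^d$ may depend on all earlier observations and on private randomness.
\end{definition}
Choosing the same set $b$ times gives a mini-batch. Memory and computation are unrestricted.

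\begin{definition}[\textbf{Relative Accuracy}]
$N(k,d,\epsilon)$ is the least number of samples with which a $k$-block method achieves $\Delta(\hat\vx)\le\epsilon f_*$ with probability at least $2/3$ for every $P$. It is $\infty$ if no number suffices.
\end{definition}
This is the notion of an $\epsilon$-accurate \textsc{Gm} in \cite{BGMD}. Distant outliers can make $f_*$ arbitrarily large, so under corruption we measure the error on the scale of the good gradients instead.

\begin{definition}[\textbf{Accuracy under Gross Corruption}]
Fix $0<\psi<1/2$ and $\sigma>0$, both known to the method. $N_\psi(k,d,\epsilon)$ is defined in the same way, with the goal $\Delta(\hat\vx)\le\epsilon\sigma$ for every $P=(1-\psi)P_{\rm good}+\psi P_{\rm bad}$ such that $\E_{P_{\rm good}}\|\vg\|^2\le\sigma^2$.
\end{definition}
``Small $\epsilon$'' means that $\epsilon$ is below an absolute constant. In statements about $N_\psi$, that constant may depend on $\psi$.

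\section{The Hidden Spike Construction}\label{sec:spike}
Let $d\ge2$ and $0<\eta\le1$. Take real sequences $(\nu_t)_{t\ge0}$ and $(m_t)_{t\ge0}$ with
\begin{equation}\label{eq:seq}
\nu_0>0,\qquad \sum_t\nu_t=0,\qquad m_t\ge|\nu_t|,\qquad \sum_t(1+t)m_t\le1 .
\end{equation}
They define two probability laws on the nonnegative integers,
\[
q_\pm(t)=\eta(m_t\pm\nu_t)+\Big(1-\eta\sum_{t'}m_{t'}\Big)\mathbf 1\{t=0\}.
\]
For $\theta\in\{\pm1\}$, a sample from $P_\theta$ is generated as follows. Draw independent uniform signs $s,s'$, and then a count $t\sim q_{\theta s}$. Throw $t$ balls independently and uniformly into the coordinates $2,\dots,d$, and let $O$ be the occupied set. Output
\[
\vg=s\,\ve_1+\frac{4s'}{\nu_0}\sum_{j\in O}\ve_j .
\]
The two sides $s=\pm1$ have equal mass. Side $\theta$ has slightly more points without spikes, and this decides where the median lies.

\begin{lemma}[\textbf{Separation}]\label{lem:sep}
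Under $P_\theta$ we have $f_*\le1+4\eta/\nu_0$, and every $\vx$ with $\theta x_1\le0$ has $\Delta(\vx)\ge\eta\nu_0/2$. Consequently an accurate output reveals $\theta$ in each of these cases:
\begin{enumerate}
\item[(R)] relative accuracy, with $\eta=\nu_0$ and $\epsilon<\nu_0^2/10$;
\item[(C)] gross corruption, with $\sigma=1$, $\eta=\psi$ and $\epsilon<\psi\nu_0/2$.
\end{enumerate}
\end{lemma}

We identify a sequence with its generating function, $\nu(z)=\sum_t\nu_tz^t$. Keeping each ball with probability $\beta$ turns $\nu$ into the \emph{thinned} sequence $\tilde\nu(z)=\nu(1-\beta+\beta z)$.

\begin{lemma}[\textbf{What a Block Reveals}]\label{lem:reveal}
\textup{(a)} A $k$-block method that identifies $\theta$ with probability $2/3$ under both $P_+$ and $P_-$ uses at least $\big(18\eta\sum_j\tilde\nu_j^2/\tilde m_j\big)^{-1}$ samples.

\noindent\textup{(b)} If $\nu(1-\frac{i}{d-1})=0$ for $i=0,\dots,k-1$, then every block of at most $k$ coordinates has the same law under $P_+$ and $P_-$.
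\end{lemma}

\section{Geometric Median by Extrapolation from Blocks}\label{sec:method}
A \emph{mask} $S$ contains each coordinate independently with probability $p\le1/2$. For $0<\mu\le1/e$, set
\begin{equation}\label{eq:par}
\kappa=\frac1p-1,\qquad \delta=6\mu\log\frac1\mu,\qquad B=\delta\mu^{-\kappa},\qquad K=\lceil\mu^{-2\kappa}\rceil .
\end{equation}
Note that $B^2\le K\delta^2$.

\paragraph{Estimating a Direction.}
Let $\xi_1,\dots,\xi_d$ be independent with $\Pr[\xi_j\le a]=e^{-1/(\pi a^2)}$ for $a>0$. List the support of $\vy$ as $j_1,j_2,\dots$ in decreasing order of $\xi_j|y_j|$, and define
\[
U_i(\vy)=\E_\xi\big[\xi_{j_i}\sgn(y_{j_i})\,\ve_{j_i}\big],\qquad
V_S(\vy)=\sum_{s=1}^dc_s\,U_s(\vy_S),
\]
where $U_i(\vy)=\mathbf 0$ if the support has fewer than $i$ elements. These maps are odd and invariant under positive scaling, and $V_S$ reads only the coordinates in $S$.

\begin{lemma}[\textbf{Direction from a Block}]\label{lem:est}
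There are weights $c_s$, given by a linear program, such that $V_S$ and its bias $R(\vy)=\E_SV_S(\vy)-\vu(\vy)$ satisfy, for all $\vy,\vv$ and $S$,
\begin{align}
\|V_S(\vy)\|&\le B, & \|R(\vy)\|&\le\delta,\label{eq:size}\\
|\langle\vv,V_S(\vy)-V_S(\vv)\rangle|&\le2B\|\vy-\vv\|, &
|\langle\vv,R(\vy)-R(\vv)\rangle|&\le2\delta\|\vy-\vv\|.\label{eq:lip}
\end{align}
\end{lemma}
Since $\E\,\vu(\vy-\vg)$ is a subgradient of $f$ at $\vy$, the bounds \eqref{eq:size} let us run SGD (Algorithm~\ref{alg:descend}).

\begin{algorithm}[t]
\caption{\textsc{Descend}$(\vy_0,\tau,\gX)$}\label{alg:descend}
\begin{algorithmic}
\FOR{$i=0,\dots,K-1$}
\STATE Draw a mask $S$ and read a fresh sample $\vg$ on $S$.
\STATE $\vy_{i+1}:=\Pi_\gX\big(\vy_i-\frac\tau K V_S(\vy_i-\vg)\big)$
\ENDFOR
\RETURN the average of $\vy_0,\dots,\vy_{K-1}$ with weights proportional to $(1+1/K)^{-i}$
\end{algorithmic}
\end{algorithm}

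\paragraph{Comparing Two Points.}
Let $\vx\ne\vy$, $\ell=\|\vy-\vx\|$ and $\vv=(\vy-\vx)/\ell$. Independently draw a uniform point $\vz$ of the segment $[\vx,\vy]$, an index $J$ with $\Pr[J=j]=v_j^2$, and a mask $S$. Read a fresh $\vg$ on $S\cup\{J\}$, and estimate $f(\vy)-f(\vx)$ by
\begin{equation}\label{eq:Z}
Z=\ell\,\Big(\chi+\big\langle\vv,\,V_S(\vz-\vg)-V_S(\chi\vv)\big\rangle\Big),\qquad
\chi=\sgn\big((z_J-g_J)v_J\big).
\end{equation}
If $\vx$ and $\vy$ are far apart and both nearly optimal, then most samples lie close to the line through them. For these samples $\vu(\vz-\vg)\approx\chi\vv$, and by \eqref{eq:lip} the two large terms in \eqref{eq:Z} almost cancel.

\paragraph{Finding the Flat Direction.}
We average the vectors $(\vg-\vx)/\sqrt{\|\vg-\vx\|^2+\ell^2}$, after orienting each by the sign of one \emph{pivot} coordinate. Such a vector consists of the first $d$ coordinates of $\vu((\vg-\vx,\ell))\in\R^{d+1}$. We therefore estimate it with Lemma~\ref{lem:est} in dimension $d+1$, where the last coordinate is known and need not be read. Algorithm~\ref{alg:main} combines the three steps. All samples and masks in it are fresh.

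\begin{algorithm}[t]
\caption{\textsc{Gm} from Blocks, with parameters $T$ and $n$}\label{alg:main}
\begin{algorithmic}
\STATE Split $[d]$ into $M=\lceil d/k\rceil$ blocks of size at most $k$. Build $\vx_0$ from one sample per block.
\STATE For each block $I$, take the largest $\|(\vg-\vx_0)_I\|$ among $1000M$ samples. Let $r$ be their sum.
\STATE If $r=0$, return $\vx_0$. Otherwise set $\gX:=\{\vx:\|\vx-\vx_0\|\le3r\}$ and $\gG:=\{2^ir:|i|\le T\}$.
\FOR{$t=0,\dots,T-1$, writing $\vx=\vx_t$,}
\STATE \emph{Pivots.} Repeat $\lceil11/p\rceil$ times: read $\vg$ on a mask $S$, and draw $j\in S$ with probability proportional to $(g_j-x_j)^2$. Take $j=1$ if $(\vg-\vx)_S=\mathbf 0$.
\STATE \emph{Directions.} For each pivot $j$ and $\ell\in\gG$, let $\hat\vw_{j,\ell}$ be the first $d$ coordinates of the average of $K$ copies of $\sgn(g_j-x_j)\,V_S((\vg-\vx,\ell))$.
\STATE \emph{Starts.} These are $\vx$ and all points $\Pi_\gX(\vx\pm\ell\,\vu(\hat\vw_{j,\ell}))$.
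\STATE \emph{Candidates.} These are $\vx$ and \textsc{Descend}$(\vy_0,\tau,\gX)$ for each start $\vy_0$ and $\tau\in\gG$.
\STATE \emph{Selection.} Score each candidate $\vy\ne\vx$ by the average of $n$ copies of \eqref{eq:Z}, and score $\vx$ by $0$. Let $\vx_{t+1}$ be a candidate of least score.
\ENDFOR
\RETURN $\vx_T$
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Guarantees}
We now state the two lower bounds and the matching upper bound.

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
For small $\epsilon$ and all $1\le k\le d$,
\[
N(k,d,\epsilon)\ge\Big(\frac1{\epsilon L^8}\Big)^{\Gamma(\beta)},\qquad
N_\psi(k,d,\epsilon)\ge\Big(\frac1{\epsilon L^8}\Big)^{\Gc(\beta)} .
\]
\end{theorem}

\begin{theorem}[\textbf{Unattainable Accuracy}]\label{thm:never}
Let $1\le k<d$. If $\epsilon\le c\,e^{-8k^2/d}$, then $N(k,d,\epsilon)=\infty$. If $\epsilon\le c\,\psi\,e^{-4k^2/d}$, then $N_\psi(k,d,\epsilon)=\infty$.
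\end{theorem}

\begin{theorem}[\textbf{Upper Bound}]\label{thm:upper}
Let $\epsilon$ be small and $10\sqrt{dL}\le k\le d$. With $\omega=5\sqrt{dL}/k$,
\[
N(k,d,\epsilon)\le\Big(\frac{L^C}{\epsilon}\Big)^{(1+4\omega)\Gamma(\beta)},\qquad
N_\psi(k,d,\epsilon)\le\Big(\frac{L^C}{\epsilon}\Big)^{(1+4\omega)\Gc(\beta)} .
\]
\end{theorem}

Thus, as $\epsilon\to0$ and $k/\sqrt{dL}\to\infty$, uniformly in $\beta$,
\[
\log N=(1+o(1))\,\Gamma(\beta)\log\tfrac1\epsilon,\qquad
\log N_\psi=(1+o(1))\,\Gc(\beta)\log\tfrac1\epsilon .
\]
For fixed $\beta$ and $d\ge L^3$ we have $\omega L=O(1/\beta)$, so the bounds differ only by powers of $L$. This gives Table~\ref{tab:rates}. In particular, a method that keeps the rate $\epsilon^{-2}$ can shrink the block by a factor of at most $5/2$, and by at most $2$ under gross corruption.

\begin{remark}[\textbf{Column Statistics}]\label{rem:col}
\textup{\textsc{BGmD}} also uses the sum and squared norm of each column of a batch, for its memory and its selection scores. Every single coordinate has the same law under $P_+$ and $P_-$, so the population values of these statistics do not help on the spike instances. Two corrupt rows per batch make the empirical values useless as well. Let $h=4/\nu_0$, and suppose that a column of $b$ entries has sum $a$ and squared norm $a'$. Append the entries $-a/2\pm(b^2h^2-a'/2-a^2/4)^{1/2}$. Every column now has sum $0$ and squared norm $2b^2h^2$. The appended entries of a column depend only on that column, so a $k$-block method can simulate everything that is observed.
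\end{remark}

\subsection{Proof Outline}
By Lemmas~\ref{lem:sep} and~\ref{lem:reveal}, both lower bounds need a function $\nu$ that is not too small at $0$ and is very small near $1$. We use an exponential for Theorem~\ref{thm:lower} and a Blaschke product for Theorem~\ref{thm:never}. The next lemma supplies the normalization \eqref{eq:seq} in both cases.

\begin{lemma}[\textbf{Bounding the Coefficients}]\label{lem:coef}
Let $A\ge1$, and let $\Theta$ be analytic in the unit disc with $|\Theta|\le1$, $|1-z|^2|\Theta'|\le4A$ and $|1-z|^4|\Theta''|\le48A^2$. Then $G=(1-z)^4\Theta$ satisfies $\sum_t(1+t)|G_t|\le C_0A^2$ for an absolute constant $C_0\ge1$.
\end{lemma}

The upper bound under gross corruption follows from the analysis of Algorithm~\ref{alg:descend}.

\begin{lemma}[\textbf{Descent}]\label{lem:descend}
Let $\gX$ be closed and convex, and let $\vy_0,\vz\in\gX$. The output $\vy$ of Algorithm~\ref{alg:descend} satisfies $\E f(\vy)\le f(\vz)+\|\vy_0-\vz\|^2/\tau+\tau\delta^2$.
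\end{lemma}

Used alone, this needs bias $\delta\approx\epsilon$. For relative accuracy we show that $\delta\approx\sqrt\epsilon$ is enough. For a pair of points $(\vx,\vy)$, put
\[
F=f(\vx)+f(\vy),\qquad Q=\sqrt{F\,(\Delta(\vx)+\Delta(\vy))},\qquad D(\vg)=\|\vy-\vg\|-\|\vx-\vg\| .
\]
The triangle inequality gives $\|\vx-\vy\|\le F$.

\begin{lemma}[\textbf{Flat Segments}]\label{lem:flat}
$\E\sqrt{\|\vx-\vy\|^2-D(\vg)^2}\le\sqrt2\,Q$.
\end{lemma}

\begin{lemma}[\textbf{Bounding the Comparison Error}]\label{lem:compare}
The estimator \eqref{eq:Z} satisfies $|\E Z-(f(\vy)-f(\vx))|\le9\delta Q$ and $\E Z^2\le2F^2+72B^2FQ$.
\end{lemma}

\begin{lemma}[\textbf{Progress in One Round}]\label{lem:progress}
In Algorithm~\ref{alg:main}, let $\epsilon\le1/2$, $\delta\ge\epsilon$ and $T=\lceil C_1\log(M/\epsilon)\rceil$ for a large absolute constant $C_1$. Suppose that $r>0$, $\vx_*\in\gX$ and $\epsilon f_*/6\le r\le2\cdot10^5M^3f_*$. Then the candidates $\vy$ generated from any $\vx\in\gX$ satisfy
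\[
\E\min_\vy\Delta(\vy)\le\tfrac78\Delta(\vx)+C\delta^2\big(f(\vx)+f_*\big).
\]
\end{lemma}

The variance term $B^2FQ$ dictates about $B^2\delta^{-3}\approx\epsilon^{-\kappa-1/2}$ samples per comparison, which gives the exponent $\Gamma$. Complete proofs are in the appendix.

\section{Conclusion}
We found the sharp exponent for computing the \textsc{Gm} from blocks of coordinates. Blocks of $2d/5$ coordinates are nearly as informative as full gradients. Smaller blocks raise the exponent linearly in $d/k$, and blocks much smaller than $\sqrt{d\log(1/\epsilon)}$ do not determine an $\epsilon$-accurate median at all.

\section{Limitation}
Our lower bounds concern computing the \textsc{Gm} accurately. They do not rule out the coarser goal of staying within $O(\sigma)$ of the good gradients, and we neither use nor assess the convergence theorems of \cite{BGMD}. The model holds $P$ fixed, reads each sample once, and covers empirical column statistics only as in Remark~\ref{rem:col}. Theorem~\ref{thm:upper} counts samples and makes no claim about running time. Constants and logarithmic factors are not optimized, so the bounds are informative only for small $\epsilon$.

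\clearpage
\appendix
\begin{center}\textbf{\Large Missing Proofs}\end{center}

\section{Useful Facts}
\begin{fact}\label{fact:cayley}
The map $\zeta(z)=\frac{1+z}{1-z}$ sends the unit disc conformally onto the right half-plane, and
\[
\operatorname{Re}\zeta(z)=\frac{1-|z|^2}{|1-z|^2},\qquad \zeta(1-p+pz)=\frac1p-1+\frac{\zeta(z)}p .
\]
\end{fact}
\begin{fact}[\textbf{Hadamard's Three-Lines Theorem}]\label{fact:three}
Let $G$ be bounded and analytic on a neighborhood of the strip $a\le\operatorname{Re}\zeta\le a'$, with $|G|\le M_0$ on its left edge and $|G|\le M_1$ on its right edge. For $0\le s\le1$, we have $|G|\le M_0^{1-s}M_1^s$ on the line $\operatorname{Re}\zeta=(1-s)a+sa'$.
\end{fact}
\begin{fact}[\textbf{Two-Point Method}]\label{fact:two}
Telling two discrete laws $q,q'$ apart with probability $2/3$ takes at least $1/(9h^2)$ independent samples, where $h^2=\sum_j(\sqrt{q_j}-\sqrt{q'_j})^2$. Indeed, the total variation distance between $N$ samples is at most $h\sqrt N$.
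\end{fact}

\section{Proof of Lemma \ref{lem:sep} (Separation)}
\begin{proof}
By symmetry take $\theta=1$. First,
$f_*\le f(\mathbf 0)\le1+(4\eta/\nu_0)\sum_tm_t\sqrt t\le1+4\eta/\nu_0$.

The law $P_+$ is invariant under negating the coordinates $2,\dots,d$. By convexity, $f(\vx)\ge\varphi(x_1)$, where $\varphi(a)=f(a\ve_1)$. On $(-1,1)$, the points without spikes contribute $(q_-(0)-q_+(0))/2=-\eta\nu_0$ to $\varphi'$. The remaining points have total mass at most $\eta$ and distance at least $4/\nu_0$ from the first axis. The distance to any of them therefore has derivative at most $2/(4/\nu_0)$ in absolute value. Hence $\varphi'\le-\eta\nu_0/2$ on $(-1,1)$. For $x_1\le0$, convexity gives $\varphi(x_1)\ge\varphi(0)\ge\varphi(1)+\eta\nu_0/2$.

In case (R) we have $f_*\le5$, so the gap $\nu_0^2/2$ exceeds $\epsilon f_*$. In case (C) we have $q_\pm(0)\ge1-\psi$, so $P_\theta$ has the required form with $P_{\rm good}$ uniform on $\pm\ve_1$, and the gap exceeds $\epsilon$.
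\end{proof}

\section{Proof of Lemma \ref{lem:reveal} (What a Block Reveals)}
\begin{proof}
The count $t$ has marginal law $(q_++q_-)/2$. So a block that omits coordinate $1$ has a law that does not depend on $\theta$, and it can be simulated without data. Every other block is $\{1\}\cup I$ with $I\subseteq\{2,\dots,d\}$ and $|I|\le k-1$.

(a) Given $t$, the number of balls in $I$ is binomial with success probability $|I|/(d-1)\le\beta$. Given this number, their positions are independent and uniform in $I$. The block can therefore be simulated from $(s,\tilde t)$, where $\tilde t\sim\mathrm{Bin}(t,\beta)$, by thinning further. This pair has law $\frac12\tilde q_{\theta s}(\tilde t)$, so
\[
h^2=\sum_j\Big(\sqrt{\tilde q_+(j)}-\sqrt{\tilde q_-(j)}\Big)^2
\le\sum_j\frac{(\tilde q_+(j)-\tilde q_-(j))^2}{\tilde q_+(j)+\tilde q_-(j)}
\le2\eta\sum_j\frac{\tilde\nu_j^2}{\tilde m_j}.
\]
Now apply Fact~\ref{fact:two}.

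(b) For $I'\subseteq I$, we have $\Pr[O\cap I'=\emptyset\mid s]=\sum_tq_{\theta s}(t)\big(1-\frac{|I'|}{d-1}\big)^t$. By hypothesis this does not depend on $\theta$. By inclusion--exclusion, these probabilities determine the law of $O\cap I$ given $s$.
\end{proof}

\section{Proof of Lemma \ref{lem:est} (Direction from a Block)}
\begin{proof}
\emph{The maps $U_i$.} Each $\xi_j$ has mean $1$, and $\max_j\xi_j|v_j|$ has the same law as $\|\vv\|\xi_1$. Hence
\[
\langle\vv,U_i(\vy)\rangle\le\E\max_j\xi_j|v_j|=\|\vv\|,
\]
so $\|U_i(\vy)\|\le1$. Since also $\langle\vy,U_1(\vy)\rangle=\|\vy\|$, we get $U_1=\vu$.

The number $\Phi_i(\vy)=\langle\vy,U_i(\vy)\rangle$ is the expected $i$-th largest of the values $\xi_j|y_j|$. Order statistics are $1$-Lipschitz in the maximum norm, so $|\Phi_i(\vy)-\Phi_i(\vv)|\le\E\max_j\xi_j|y_j-v_j|=\|\vy-\vv\|$. Therefore
\begin{equation}\label{eq:Ulip}
|\langle\vv,U_i(\vy)-U_i(\vv)\rangle|
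=|\langle\vv-\vy,U_i(\vy)\rangle+\Phi_i(\vy)-\Phi_i(\vv)|\le2\|\vy-\vv\| .
\end{equation}

\emph{The effect of a mask.} Given $\xi$, the index of rank $i$ in $\vy$ survives and has rank $s$ in $\vy_S$ with probability $W_{is}=\binom{i-1}{s-1}p^s(1-p)^{i-s}$. Thus $\E_SU_s(\vy_S)=\sum_iW_{is}U_i(\vy)$, and $R=\sum_i(Wc-\ve_1)_iU_i$. It now suffices to find $c\in\R^d$ with
\begin{equation}\label{eq:weights}
\|Wc-\ve_1\|_1\le\delta,\qquad \|c\|_1\le B .
\end{equation}
Indeed, \eqref{eq:size} then follows from $\|U_i\|\le1$, and \eqref{eq:lip} follows from \eqref{eq:Ulip}. For $V_S$, apply \eqref{eq:Ulip} to $\vy_S$ and $\vv_S$, and note that $V_S$ is supported on $S$.

\emph{The weights.} Let $\lambda=\mu^\kappa$. By linear programming duality,
\[
\min_c\big\{\|Wc-\ve_1\|_1+\lambda\|c\|_1\big\}
=\max\big\{h_1:\ \|h\|_\infty\le1,\ \|W^\top h\|_\infty\le\lambda\big\}.
\]
Fix a feasible $h$ and let $H(z)=\sum_ih_iz^{i-1}$. The coefficients of $pH(1-p+pz)$ are the entries of $W^\top h$. Hence, for $|z|<1$,
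\[
|H(z)|\le\frac2{1-|z|^2},\qquad |H(1-p+pz)|\le\frac{2\lambda}{p(1-|z|^2)} .
\]
Regard the polynomial $(1-z)^2H(z)$ as a function $G$ of $\zeta=\zeta(z)$. It is bounded on the right half-plane, and $G(1)=h_1$. By Fact~\ref{fact:cayley}, the two bounds become
\[
|G(\zeta)|\le\frac2{\operatorname{Re}\zeta}\quad(\operatorname{Re}\zeta>0),\qquad
|G(\zeta)|\le\frac{2\lambda}{\operatorname{Re}\zeta-\kappa}\quad(\operatorname{Re}\zeta>\kappa).
\]
Let $a=1/\log(1/\mu)$. Since $a\le1\le\kappa$, Fact~\ref{fact:three} on the strip $a\le\operatorname{Re}\zeta\le\kappa+a$ gives
\[
h_1\le\frac2a\,\lambda^{(1-a)/\kappa}=2e\,\mu\log\frac1\mu\le\delta .
\]
The optimal $c$ therefore satisfies \eqref{eq:weights}.
\end{proof}

\section{Proof of Lemma \ref{lem:coef} (Bounding the Coefficients)}
\begin{proof}
We have $G''=12(1-z)^2\Theta-8(1-z)^3\Theta'+(1-z)^4\Theta''$, so $|G''|\le160A^2$. Parseval's identity gives $\sum_tt^2(t-1)^2|G_t|^2\le(160A^2)^2$. By Cauchy--Schwarz, $\sum_{t\ge2}(1+t)|G_t|\le CA^2$. Finally, $|G_0|$ and $|G_1|$ are at most $\sup|G|\le16$.
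\end{proof}

\section{Proof of Lemma \ref{lem:descend} (Descent)}
\begin{proof}
Let $\gamma=\tau/K$ and $a_i=\E\|\vy_i-\vz\|^2$. By convexity and \eqref{eq:size},
\begin{align*}
a_{i+1}&\le a_i-2\gamma\big(\E f(\vy_i)-f(\vz)\big)+2\gamma\delta\,\E\|\vy_i-\vz\|+\gamma^2B^2\\
&\le(1+1/K)\,a_i-2\gamma\big(\E f(\vy_i)-f(\vz)\big)+2\gamma^2K\delta^2 ,
\end{align*}
where the second line uses Young's inequality and $B^2\le K\delta^2$. Multiply by $(1+1/K)^{-(i+1)}$ and sum over $i<K$. The terms $a_i$ telescope, and the weights sum to $K(1-(1+1/K)^{-K})\ge K/2$. Jensen's inequality yields $\E f(\vy)-f(\vz)\le a_0/(\gamma K)+\gamma K\delta^2$.
\end{proof}

\section{Proof of Lemma \ref{lem:flat} (Flat Segments)}
\begin{proof}
Let $\Sigma=\|\vx-\vg\|+\|\vy-\vg\|$ and $\rho=\|\frac{\vx+\vy}2-\vg\|\le\Sigma/2$. The parallelogram law gives
\[
\|\vx-\vy\|^2-D^2=\Sigma^2-4\rho^2\le2\Sigma(\Sigma-2\rho).
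\]
We have $\E\Sigma=F$ and $\E(\Sigma-2\rho)\le F-2f_*=\Delta(\vx)+\Delta(\vy)$. The claim follows by Cauchy--Schwarz.
\end{proof}

\section{Proof of Lemma \ref{lem:compare} (Comparison Error)}
\begin{proof}
Write $\vu=\vu(\vz-\vg)$ and $a=\langle\vu,\vv\rangle$. If $a>0$, Cauchy--Schwarz gives
\[
a\le\sum_{j:\,u_jv_j>0}u_jv_j\le\Big(\sum_{j:\,u_jv_j>0}v_j^2\Big)^{1/2}.
\]
The case $a<0$ is symmetric. So $\chi=\sgn a$ with probability at least $a^2$ over $J$, and
\[
\E_J\|\vu-\chi\vv\|^2\le2-2|a|(2a^2-1)\le10(1-|a|).
\]
Integrating along the segment gives $\ell\,\E_\vz a=D(\vg)$. Hence
\[
\ell^2\,\E_{\vz,J}\|\vu-\chi\vv\|^2\le10\,\ell^2(1-|D|/\ell)\le10(\ell^2-D^2).
\]
By Jensen's inequality and Lemma~\ref{lem:flat},
\begin{equation}\label{eq:angle}
\ell\,\E\|\vu-\chi\vv\|\le\sqrt{20}\,Q\le4.5\,Q .
\end{equation}
Now apply \eqref{eq:lip} to the vectors $\vu$ and $\chi\vv$. Since $\E_SZ=\ell a+\ell\langle\vv,R(\vu)-R(\chi\vv)\rangle$ and $\E D=f(\vy)-f(\vx)$, the bias is at most $9\delta Q$ by \eqref{eq:angle}. Also $|Z|\le\ell(1+2B\|\vu-\chi\vv\|)$ and $\|\vu-\chi\vv\|\le2$. Therefore
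\[
\E Z^2\le2\ell^2+16B^2\ell^2\,\E\|\vu-\chi\vv\|\le2F^2+72B^2FQ.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:progress} (Progress in One Round)}
\begin{proof}
Let $F,Q,D,\Sigma$ refer to the pair $(\vx,\vx_*)$, and let $\ell_*=\|\vx_*-\vx\|\le F$. If $\ell_*\le\delta^2F$, the candidate $\vx$ already satisfies the claim, so assume otherwise.

By the hypotheses, $10^{-5}M^{-3}r\le F\le18r/\epsilon$. Thus $F$ and $\ell_*$ are within a factor $(M/\epsilon)^C$ of $r$, and the grid $\gG$ contains values
\[
\ell\in(\ell_*/2,\ \ell_*],\qquad \tau\in[1.6\cdot10^5F,\ 3.2\cdot10^5F].
\]
Put $\vv=(\vx_*-\vx)/\ell_*$ and $\vz=\vx+\ell\vv\in\gX$. By convexity, $\Delta(\vz)\le\Delta(\vx)/2$. We look for a start close to $\vz$.

\emph{Step 1: the normalized samples lie near the line spanned by $\vv$.} Let $\rho=\|\vg-\vx\|$ and decompose
\[
\vphi=\frac{\vg-\vx}{\sqrt{\rho^2+\ell^2}}=a\vv+\vphi^\perp,\qquad \vphi^\perp\perp\vv,\qquad \vartheta:=\E\|\vphi^\perp\| .
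\]
Let $h$ be the distance from $\vg$ to the line through $\vx$ and $\vx_*$. Heron's formula reads $4\ell_*^2h^2=(\Sigma^2-\ell_*^2)(\ell_*^2-D^2)$. Since $\Sigma\le2\rho+2\ell\le\sqrt{8(\rho^2+\ell^2)}$, we obtain $\ell_*\|\vphi^\perp\|\le\sqrt{2(\ell_*^2-D^2)}$. Lemma~\ref{lem:flat} then gives
\begin{equation}\label{eq:theta}
\ell_*\vartheta\le2Q .
\end{equation}
If $\vartheta>1/100$, the start $\vy_0=\vx$ has $\|\vy_0-\vz\|\le200Q$, and we go to Step 4. So assume $\vartheta\le1/100$.

We have $\E D\le0$ and $D\ge\ell_*-2\min\{\rho,\ell_*\}$, so $\E\min\{\rho/\ell_*,1\}\ge1/2$. Also $\|\vphi\|\ge\min\{\rho/\ell_*,1\}/\sqrt2$. Hence $\E|a|\ge\frac1{2\sqrt2}-\vartheta\ge\frac13$.

\emph{Step 2: a good pivot is found.} Let $b_j=\E|\phi_j^\perp|$. Jensen's inequality gives $\sum_jb_j^2\le\vartheta^2$. Call $j$ \emph{good} if $v_j\ne0$ and $b_j\le|v_j|/20$, and let $I$ be the set of good indices. Then $\sum_{j\notin I}v_j^2\le400\vartheta^2\le0.04$, so
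\[
\E\|\vphi_I\|\ge\|\vv_I\|\,\E|a|-\vartheta\ge0.31 .
\]
Given $\vg$, a pivot equals $j$ with probability at least $p\phi_j^2$. It is therefore good with probability at least $p\,\E\|\vphi_I\|^2\ge p/11$. With probability at least $1/2$, one of the $\lceil11/p\rceil$ pivots is good.

\emph{Step 3: a good pivot gives a good start.} Fix the first good pivot $j$, and let $\vw=\E[\sgn(\phi_j)\vphi]$. If $\sgn\phi_j\ne\sgn(av_j)$, then $|a|\le|\phi_j^\perp|/|v_j|$. Hence
\[
\sgn(v_j)\langle\vw,\vv\rangle\ge\E|a|-2b_j/|v_j|\ge1/5 .
\]
The component of $\vw$ orthogonal to $\vv$ has norm at most $\vartheta$. By \eqref{eq:size}, $\E\|\hat\vw_{j,\ell}-\vw\|^2\le\delta^2+B^2/K\le2\delta^2$. The inequality $\|\vu(\vy)-\vu(\vy')\|\le2\|\vy-\vy'\|/\|\vy'\|$, with $\vy'=\langle\vw,\vv\rangle\vv$, now gives
\[
\|\sgn(v_j)\,\vu(\hat\vw_{j,\ell})-\vv\|\le10\big(\|\hat\vw_{j,\ell}-\vw\|+\vartheta\big).
\]
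By \eqref{eq:theta}, the start $\vy_0=\Pi_\gX(\vx+\sgn(v_j)\,\ell\,\vu(\hat\vw_{j,\ell}))$ has $\E\|\vy_0-\vz\|^2\le400\delta^2F^2+800Q^2$.

\emph{Step 4: descent.} Recall that $Q^2=F\Delta(\vx)$. In either case, with probability at least $1/2$ over the pivots, there is a start with $\E\|\vy_0-\vz\|^2\le4\cdot10^4F(\Delta(\vx)+\delta^2F)$. By Lemma~\ref{lem:descend}, the candidate built from this start and our $\tau$ has expected excess at most $\frac12\Delta(\vx)+\frac14\Delta(\vx)+C\delta^2F$. On the remaining event we use the candidate $\vx$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}
By scaling we may take $\sigma=1$.

\emph{The exponent $2$.} This is the classical argument. Let $\vg=\pm\ve_1$ with probabilities $\frac12\pm\theta\epsilon$. Then $f_*\le1$, and every $\vx$ with $\theta x_1\le0$ has $\Delta(\vx)\ge2\epsilon$. Since $h^2=O(\epsilon^2)$, Fact~\ref{fact:two} gives $N,N_\psi\ge c\epsilon^{-2}$. It remains to prove the exponents $1/\beta-1/2$ and $2/\beta-2$ for $\beta\le1/2$.

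\emph{The sequences.} Let $1\le A\le L$ and $\Theta(z)=e^{-A\zeta(z)}$. This function satisfies the hypotheses of Lemma~\ref{lem:coef}, because $\zeta'=2/(1-z)^2$. Put $G=(1-z)^4\Theta$, $a=1/L$ and $\rho=1/(1+\beta a)$. Let $\pi$ be the geometric law on $\{0,1,\dots\}$ with mean $1/(\beta((1+a)^2-1))$. Its thinning is again geometric:
\[
\tilde\pi_j=\big(1-(1+a)^{-2}\big)(1+a)^{-2j}\ge\tfrac a2\,(1+a)^{-2j}.
\]
With $\Lambda=5C_0A^2$, define
\[
\nu(z)=\frac{(1-z)\,G(\rho z)}\Lambda,\qquad m_t=|\nu_t|+\frac{\beta a\,\pi_t}\Lambda .
\]
Then $\nu_0=e^{-A}/\Lambda$, $\nu(1)=0$ and $\sum_t(1+t)m_t\le(3C_0A^2+2)/\Lambda\le1$. So \eqref{eq:seq} holds.

\emph{The thinned sequence.} For $|z|<1+a$ we have
\[
\rho(1-\beta+\beta z)=1-\beta'+\beta'\frac z{1+a},\qquad \beta':=\rho\beta(1+a),\qquad \frac1{\beta'}\ge\frac{1-a}\beta .
\]
By Fact~\ref{fact:cayley} and $Aa\le1$, it follows that $|\tilde\nu(z)|\le48\Lambda^{-1}e^{1/\beta}e^{-A(1/\beta-1)}$ on this disc. Parseval's identity gives
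\[
\sum_j\frac{\tilde\nu_j^2}{\tilde m_j}\le\frac{2\Lambda}{\beta a^2}\sum_j\tilde\nu_j^2(1+a)^{2j}
\le CL^2e^{3/\beta}e^{-2A(1/\beta-1)},
\]
where we used $1/\beta\le e^{1/\beta}$. By Lemma~\ref{lem:reveal}(a), identifying $\theta$ takes at least
\begin{equation}\label{eq:lb}
c\,L^{-2}e^{-3/\beta}\cdot\eta^{-1}e^{2A(1/\beta-1)}
\end{equation}
samples.

\emph{Relative accuracy.} Take $A=L/2-3\log L$ and $\eta=\nu_0\le e^{-A}$. Then $\nu_0\ge cL\sqrt\epsilon$, so case (R) of Lemma~\ref{lem:sep} applies for small $\epsilon$. The second factor of \eqref{eq:lb} is at least $(\epsilon L^6)^{-(1/\beta-1/2)}$.

\emph{Gross corruption.} Take $A=L-3\log L$ and $\eta=\psi$. Then $\nu_0\ge cL\epsilon$, so case (C) applies for small $\epsilon$. The second factor of \eqref{eq:lb} is at least $(\epsilon L^3)^{-(2/\beta-2)}$.

In both cases the exponent $E$ satisfies $E\ge\frac3{4\beta}\ge\frac32$. So the first factor of \eqref{eq:lb} is at least $L^{-2E}$ for small $\epsilon$, which completes the proof.
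\end{proof}

\section{Proof of Theorem \ref{thm:never}}
\begin{proof}
Let $d'=d-1\ge k$ and $A=1+k^2/d'$. For $1\le i<k$, put $z_i=1-i/d'$ and $b_i(z)=\frac{z_i-z}{1-z_iz}$, and let $\Theta=\prod_ib_i$. In the unit disc, $|b_i|\le1$ and $|1-z_iz|\ge|1-z|/2$. Therefore
\[
|b_i'|\le\frac{8(1-z_i)}{|1-z|^2},\qquad |b_i''|\le\frac{64(1-z_i)}{|1-z|^4}.
\]
Since $\sum_i(1-z_i)\le A/2$, the product rule shows that $\Theta$ satisfies the hypotheses of Lemma~\ref{lem:coef}.

Take $\nu=(1-z)^4\Theta/(C_0A^2)$ and $m_t=|\nu_t|$. Then \eqref{eq:seq} and the hypothesis of Lemma~\ref{lem:reveal}(b) hold. The output of any $k$-block method thus has the same law under $P_+$ and $P_-$. Finally,
\[
-\log\Theta(0)=-\sum_{i<k}\log\Big(1-\frac i{d'}\Big)\le d'\int_0^{k/d'}-\log(1-x)\,dx\le\frac{k^2}{d'} .
\]
Hence $\nu_0\ge c\,e^{-2k^2/d'}\ge c\,e^{-4k^2/d}$, and both claims follow from Lemma~\ref{lem:sep}.
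\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $p=\min\{1/2,(1-\omega)\beta\}$, so that $\beta/2\le p\le\beta$. We first ignore the cap on the block size, and enforce it at the end.

\emph{Gross corruption.} We have $f(\vx)-f(\mathbf 0)\ge(1-\psi)(\|\vx\|-2\sigma)-\psi\|\vx\|$. So the ball $\gX$ of radius $\rho=2\sigma/(1-2\psi)$ about $\mathbf 0$ contains $\vx_*$. Take $\mu=\epsilon/L^2$, which gives $\delta\le12\epsilon/L$. By Lemma~\ref{lem:descend}, \textsc{Descend}$(\mathbf 0,\rho/\delta,\gX)$ has expected excess at most $2\rho\delta\le\epsilon\sigma/100$ for small $\epsilon$. It therefore succeeds with probability $0.99$, and it uses $K=\lceil(L^2/\epsilon)^{\Gc(p)}\rceil$ samples.

\emph{Relative accuracy: parameters.} Take $\mu=\sqrt\epsilon/L^2$, which gives $\epsilon\le\mu\le\delta\le6\sqrt\epsilon/L$. Take $T$ as in Lemma~\ref{lem:progress}. Algorithm~\ref{alg:main} scores at most $H=O(T^3/p)$ candidates in total. Set $n=\lceil100H(\delta^{-4}+B^2\delta^{-3})\rceil$. The number of samples is
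\[
O\big(M^2+H(K+n)\big)=O\big(M^2+H^2\mu^{-\max\{4,\,2\kappa+1\}}\big)\le(L^C/\epsilon)^{\Gamma(p)},
\]
because $M,H\le(L/\beta)^C$ and $1/\beta\le2\Gamma(p)$.

\emph{Initialization.} We have $\E\|\vx_0-\vx_*\|\le Mf_*$. Hence $\E f(\vx_0)\le2Mf_*$ and $\E r\le2000M^3f_*$. By exchangeability, a new sample exceeds the recorded maximum on a given block with probability at most $1/(1000M)$. So $\|\vg-\vx_0\|>r$ has overall probability at most $10^{-3}$. By Markov's inequality, with probability at least $0.98$,
\[
r\le2\cdot10^5M^3f_*\qquad\text{and}\qquad\Pr_\vg[\|\vg-\vx_0\|>r]\le1/10 .
\]
Condition on this. If $\|\vx-\vx_0\|=a>3r$, then $f(\vx)-f(\vx_0)\ge0.9(a-2r)-0.1a>0$. Thus $\|\vx_*-\vx_0\|\le3r$. If $r\le\epsilon f_*/6$, every possible output is accurate. Otherwise the hypotheses of Lemma~\ref{lem:progress} hold.

\emph{Scores.} By Lemma~\ref{lem:compare}, each score has variance at most
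\[
\frac{2\delta^4F^2+72\delta^3FQ}{100H}\le\frac{36(\delta Q+\delta^2F)^2}{100H}.
\]
By Chebyshev's inequality and a union bound, with probability at least $0.99$ every score is within
\begin{equation}\label{eq:score}
15(\delta Q+\delta^2F)\le\frac CL\big(\Delta(\vx)+\Delta(\vy)+\epsilon f_*\big)
\end{equation}
of $f(\vy)-f(\vx)$. The inequality in \eqref{eq:score} uses AM--GM and $F=2f_*+\Delta(\vx)+\Delta(\vy)$.

Suppose that all scores in round $t$ obey \eqref{eq:score}. Compare the selected candidate with the best one, whose excess is at most $\Delta(\vx_t)$. For small $\epsilon$, rearranging gives
\[
\Delta(\vx_{t+1})\le\min_\vy\Delta(\vy)+\frac CL\big(\Delta(\vx_t)+\epsilon f_*\big).
\]

\emph{Recursion.} Let $a_t$ be the expectation of $\Delta(\vx_t)$ times the indicator that all scores before round $t$ obey \eqref{eq:score}. Lemma~\ref{lem:progress} gives
\[
a_{t+1}\le\Big(\frac78+\frac CL\Big)a_t+\frac CL\,\epsilon f_*\le0.9\,a_t+\frac CL\,\epsilon f_* .
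\]
Since $a_0\le3r\le CM^3f_*$, we get $a_T\le\epsilon f_*/100$ for large $C_1$ and small $\epsilon$. By Markov's inequality, the total failure probability is at most $0.04$.

\emph{The block size.} Apart from the initialization, each sample is read on a mask and at most one more coordinate. We abort if a mask contains $k$ or more of the coordinates in $[d]$. The expected number is at most $(1-\omega)k$, so by Bernstein's inequality this happens with probability at most $e^{-\omega^2k/2}=e^{-12.5L/\beta}$ per sample. Both exponents $\Gamma(p)$ and $\Gc(p)$ are at most $4/\beta$, so either method uses at most $e^{8L/\beta}$ samples. It therefore aborts with probability at most $\epsilon^4$.

Finally, $1/p\le\max\{2,(1+2\omega)/\beta\}$. This gives $\Gamma(p)\le(1+4\omega)\Gamma(\beta)$ and $\Gc(p)\le(1+4\omega)\Gc(\beta)$.
\end{proof}

\begin{thebibliography}{BCWZ99}
\bibitem[AHJ+21]{BGMD} A.~Acharya, A.~Hashemi, P.~Jain, S.~Sanghavi, I.~Dhillon, and U.~Topcu. Robust training in high dimensions via block coordinate geometric median descent. arXiv:2106.08882, 2021.
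\bibitem[And17]{And} A.~Andoni. High frequency moments via max-stability. In \emph{ICASSP}, 2017.
\bibitem[BCWZ99]{BCWZ} H.~Buhrman, R.~Cleve, R.~de Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}, 1999.
\bibitem[BD98]{BD} S.~Ben-David and E.~Dichterman. Learning with restricted focus of attention. \emph{Journal of Computer and System Sciences}, 1998.
\bibitem[BHK16]{BHK} B.~Bullins, E.~Hazan, and T.~Koren. The limits of learning with missing data. In \emph{NeurIPS}, 2016.
\bibitem[CD21]{CD} X.~Chen and M.~Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. In \emph{COLT}, 2021.
\bibitem[CHW12]{CHW} K.~Clarkson, E.~Hazan, and D.~Woodruff. Sublinear optimization for machine learning. \emph{Journal of the ACM}, 2012.
\bibitem[CKP26]{CKP} A.~Carmel, R.~Krauthgamer, and N.~Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.
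\bibitem[CLM+16]{CLM} M.~Cohen, Y.~T.~Lee, G.~Miller, J.~Pachocki, and A.~Sidford. Geometric median in nearly linear time. In \emph{STOC}, 2016.
\bibitem[DOS20]{DOS} A.~De, R.~O'Donnell, and R.~Servedio. Sharp bounds for population recovery. \emph{Theory of Computing}, 2020.
\bibitem[Geo26]{GMM} Geometric median and missing data. arXiv:2612.26202, 2026.
\bibitem[GJ25]{GJ} N.~Gravin and J.~Jia. Approximation guarantees of median mechanism in $\R^d$. In \emph{STOC}, 2025.
\bibitem[HR21]{HR} L.~Hu and O.~Reingold. Robust mean estimation on highly incomplete data with arbitrary outliers. In \emph{AISTATS}, 2021.
\bibitem[KLS96]{KLS} J.~Kahn, N.~Linial, and A.~Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 1996.
\bibitem[LN90]{LN} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 1990.
\bibitem[MS13]{MS} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. In \emph{FOCS}, 2013.
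\bibitem[MVB+24]{MVB} T.~Ma, K.~Verchand, T.~Berrett, T.~Wang, and R.~Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
\bibitem[PPP21]{PPP} A.~Parulekar, A.~Parulekar, and E.~Price. L1 regression with Lewis weights subsampling. In \emph{APPROX/RANDOM}, 2021.
\bibitem[PSW17]{PSW} Y.~Polyanskiy, A.~T.~Suresh, and Y.~Wu. Sample complexity of population recovery. In \emph{COLT}, 2017.
\bibitem[WY24]{WY} D.~Woodruff and T.~Yasuda. Coresets for multiple $\ell_p$ regression. arXiv:2406.02432, 2024.
\end{thebibliography}
\end{document}
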